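# A NEAREST-POINT PROOF OF KKT CONDITIONS FROM EXACT PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Yang proved that a feasible point of a smooth nonlinear program is a KKT point if the $l_p$ penalty function is exact there for some $p\in[0,1]$ in their optimality indication set. We give a self-contained proof of this theorem that needs differentiability only at the point in question. Its one tool is the existence of a shortest vector in a nonempty closed convex set. It uses no calculus of contingent derivatives, no theorem of the alternative, no closedness of finitely generated cones, and no induction. We also recover their stationarity theorems for programs with complementarity constraints. The polar cone inclusion used to verify the hypotheses for Mordukhovich stationarity is derived from two standard facts of linear programming.

**Key words.** exact penalty function, KKT condition, nearest point, lineality space, complementarity constraints, Mordukhovich stationarity

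**AMS subject classifications.** 90C30, 90C33, 90C46

## 1. Introduction

Let $I$ and $J$ be disjoint finite sets, and let $\bar x$ be a feasible point of the problem

$$
(P)\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0\ \ (i\in I),\qquad h_j(x)=0\ \ (j\in J).
$$

The functions $f,g_i,h_j:\mathbb R^n\to\mathbb R$ are assumed to be Fréchet differentiable at $\bar x$. All gradients in this paper are evaluated at $\bar x$. Put $I_0=\{i\in I\mid g_i(\bar x)=0\}$ and

$$
M=\Big\{\sum_{i\in I_0}\lambda_i\nabla g_i+\sum_{j\in J}\lambda_j\nabla h_j\ \Big|\ \lambda_i\ge0\ (i\in I_0),\ \lambda_j\in\mathbb R\ (j\in J)\Big\}.
$$

The KKT condition at $\bar x$ is the statement $-\nabla f\in M$.

At a local minimizer, this condition can be secured by a constraint qualification or by exact penalization. For $0\le p\le1$, and with $0^0=0$, let

$$
S(x)=\sum_{i\in I}\max\{g_i(x),0\}+\sum_{j\in J}|h_j(x)|,\qquad \mathcal F_p=f+\mu S^p .
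$$

The function $\mathcal F_p$ is *exact* at $\bar x$ if it has an unconstrained local minimum at $\bar x$ for some $\mu>0$. The classical case $p=1$ is surveyed in [3], and orders $p<1$ were treated in [16]. Meng and Yang [11] brought the two approaches together through the *optimality indication set*

$$
\Pi(S,\bar x)=\{p\in[0,1]\mid \operatorname{Ker}DS^p(\bar x)^*\subset \operatorname{Ker}DS^1(\bar x)^*\},
$$

whose notation is explained at the end of this section. Their main result [11, Theorem 2.5] says that exactness for one $p\in\Pi(S,\bar x)$ implies the KKT condition. They later characterized, by means of regular subgradients, the penalty terms for which exactness implies the KKT condition [12].

The proof in [11] quotes three results: a sum rule for contingent derivatives, a formula for $\operatorname{Ker}DS^1(\bar x)$, and Farkas' lemma. The difficulty lies in the last one, which is itself a special case of the theorem (Remark 2.2). The usual geometric proof of the lemma first shows that $M$ is closed and then projects onto $M$. Kager [7] gives a short version, in which closedness comes from representations of minimal support and a subsequence argument. Other proofs use induction on modified systems [2, 10] or an active set method [4].

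Section 2 proves the whole theorem with one projection, onto a set that is closed because it is the sum of a compact set and a subspace. The subspace is the lineality space of $M$. Factoring out this space is a known idea. Naiman and Scheinerman [13, section 2.2] use it to deduce Farkas' lemma from the arbitrage theorem, first treating pointed cones and then decomposing a general cone. Von Stengel [15, section 7], following Adler [1], eliminates the corresponding variables to deduce Tucker's theorem from Gordan's. We add the subspace to the convex hull in the familiar nearest-point proof of Gordan's theorem, so that no preliminary case, decomposition, or elimination is needed.

The simplification claimed here concerns the complete argument, including everything it relies on. A proof that may quote Farkas' lemma takes fewer lines, and the inductive proofs of that lemma are comparable in length to our projection argument.

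Section 3 concerns the problem

$$
(\mathrm{MPCC})\qquad\text{$(P)$ with the added constraints}\quad G_k(x)\ge0,\quad H_k(x)\ge0,\quad G_k(x)H_k(x)=0\quad(k\in K),
$$

where $K$ is finite. To verify their hypotheses for Mordukhovich stationarity, Meng and Yang use a polar cone inclusion [11, (15)] that goes back to [5, 17]. They obtain it from an error bound, a calmness criterion, and an intersection rule for limiting normal cones. Elementary approaches were given by Kanzow and Schwartz [8], through enhanced Fritz John conditions, and by Harder [6], who combines the multipliers of all branches by a max–min argument. We read the required multiplier off one linear program. The relaxed constraint we use comes from the regularization method of [9]. Applying it to the linearized problem lets us keep its parameter fixed.

It remains to fix notation. The polar cone of $A\subset\mathbb R^n$ is $A^*=\{v\mid v^Tu\le0\ \forall u\in A\}$. For $\phi:\mathbb R^n\to\mathbb R$ with $\phi(\bar x)=0$, the kernel $\operatorname{Ker}D\phi(\bar x)$ of the contingent derivative consists of the vectors $u$ such that $(u,0)$ is tangent to the graph of $\phi$ at $(\bar x,0)$. Written out, this definition reads

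$$
u\in\operatorname{Ker}D\phi(\bar x)\iff \frac{\phi(\bar x+t_\nu u_\nu)}{t_\nu}\to0\ \text{ for some } t_\nu\to0+,\ u_\nu\to u. \tag{1}
$$

## 2. Nonlinear programming problems

In this section $\bar x$ is feasible for $(P)$, and the data are differentiable at $\bar x$.

**Theorem 2.1** (Meng and Yang). *Let $p\in\Pi(S,\bar x)$, and suppose that $\mathcal F_p$ is exact at $\bar x$. Then $-\nabla f\in M$.*

*Proof.* For $u\in\operatorname{Ker}DS^p(\bar x)$ and sequences as in (1), exactness gives

$$
0\le\lim_{\nu\to\infty}\frac{\mathcal F_p(\bar x+t_\nu u_\nu)-\mathcal F_p(\bar x)}{t_\nu}=\nabla f^Tu .
$$

Hence

$$
-\nabla f\in\operatorname{Ker}DS^p(\bar x)^*\subset\operatorname{Ker}DS^1(\bar x)^*. \tag{2}
$$

Since $M$ is a convex cone, $W=M\cap(-M)$ is a subspace, and it contains every $\nabla h_j$. Let $I_1=\{i\in I_0\mid\nabla g_i\notin W\}$ and

$$
Z=\operatorname{conv}\big(\{\nabla f\}\cup\{\nabla g_i\mid i\in I_1\}\big)+W .
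$$

This convex set is the sum of a compact set and a subspace, so it is closed and has a shortest vector $z$. For $y\in Z$ and $0<t\le1$ we have $\|z+t(y-z)\|^2\ge\|z\|^2$. Expanding, dividing by $t$, and letting $t\to0+$, we obtain

$$
y^Tz\ge\|z\|^2\qquad\forall y\in Z. \tag{3}
$$

The choices $y=z\pm w$ with $w\in W$ show that $z\perp W$. Each active gradient $\nabla g_i$ lies in $W$ or in $Z$. Thus $\nabla g_i^Tz\ge0$ for $i\in I_0$, and $\nabla h_j^Tz=0$ for $j\in J$. The inactive constraints hold near $\bar x$, so $S(\bar x-tz)=o(t)$ as $t\to0+$, and therefore $-z\in\operatorname{Ker}DS^1(\bar x)$. Now (3) and (2) give

$$
\|z\|^2\le\nabla f^Tz\le0 .
$$

Consequently $0\in Z$. That is, there are $w\in W$ and nonnegative weights $\theta_0$, $\theta_i$ $(i\in I_1)$ with sum 1 such that

$$
\theta_0\nabla f+\sum_{i\in I_1}\theta_i\nabla g_i+w=0. \tag{4}
$$

If $\theta_0=0$, then $\theta_i>0$ for some $i\in I_1$. Solving (4) for $-\nabla g_i$ shows that $-\nabla g_i\in M$, which contradicts $\nabla g_i\notin W$. So $\theta_0>0$, and solving (4) for $-\nabla f$ shows that $-\nabla f\in M$. $\square$

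*Remark 2.1.* The proof covers the endpoints $p=0$ and $p=1$, and any of the index sets may be empty. Its first sentence uses nothing about the form of $S^p$. It shows that $-\nabla f\in\operatorname{Ker}D\phi(\bar x)^*$ whenever $\phi(\bar x)=0$ and $f+\mu\phi$ has a local minimum at $\bar x$.

*Remark 2.2.* Theorem 2.1 contains Farkas' lemma. Suppose that $c^Tx\ge0$ on $C=\{x\mid a_i^Tx\le0\ \forall i\in I\}$. Take $f(x)=c^Tx$, $g_i(x)=a_i^Tx$, $J=\emptyset$, and $\bar x=0$. By (1), both $\operatorname{Ker}DS^0(0)$ and $\operatorname{Ker}DS^1(0)$ equal $C$, so $0\in\Pi(S,0)$. The function $\mathcal F_0$ equals $c^Tx$ on $C$ and $c^Tx+\mu$ off $C$, so it is exact at $0$. The theorem then expresses $-c$ as a nonnegative combination of the $a_i$.

*Example 2.1.* The purpose of $I_1$ can be seen in [11, Example 2.4], where

$$
\nabla f=(0,1)^T,\qquad \nabla g_1=(0,-1)^T,\qquad \nabla g_2=\nabla g_3=0,
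$$

and all three constraints are active. The convex hull of all four gradients would contain the origin whatever $\nabla f$ were. Here $W=\{0\}$ and $I_1=\{1\}$, so the two vanishing gradients are left out. Relation (4) becomes $\frac12\nabla f+\frac12\nabla g_1=0$, which gives the multiplier $(1,0,0)$.

## 3. Programs with complementarity constraints

Now let $\bar x$ be feasible for (MPCC), with all data differentiable at $\bar x$. Write $a_k=\nabla G_k$ and $b_k=\nabla H_k$, and partition $K$ into

$$
\alpha=\{k\mid H_k(\bar x)>0\},\qquad \beta=\{k\mid G_k(\bar x)=H_k(\bar x)=0\},\qquad \gamma=\{k\mid G_k(\bar x)>0\}.
$$

We consider representations

$$
v=\sum_{i\in I_0}\lambda_i^g\nabla g_i+\sum_{j\in J}\lambda_j^h\nabla h_j-\sum_{k\in\alpha\cup\beta}\lambda_k^Ga_k-\sum_{k\in\gamma\cup\beta}\lambda_k^Hb_k,\qquad\lambda^g\ge0. \tag{5}
$$

Let $\mathcal N$ be the set of vectors $v$ having such a representation with

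$$
\lambda_k^G,\lambda_k^H\ge0\quad\text{or}\quad\lambda_k^G\lambda_k^H=0\qquad\text{for each }k\in\beta. \tag{6}
$$

The point $\bar x$ is *Mordukhovich stationary* if $-\nabla f\in\mathcal N$. It is *strongly stationary* if $-\nabla f$ has a representation (5) with $\lambda_k^G,\lambda_k^H\ge0$ for all $k\in\beta$.

The linearized cone $T^{lin}$ consists of the vectors $u$ satisfying

$$
\begin{gathered}
\nabla g_i^Tu\le0\ \ (i\in I_0),\qquad \nabla h_j^Tu=0\ \ (j\in J),\\
a_k^Tu=0\ \ (k\in\alpha),\qquad b_k^Tu=0\ \ (k\in\gamma),\qquad a_k^Tu\ge0,\ \ b_k^Tu\ge0\ \ (k\in\beta).
\end{gathered}
$$

We also put

$$
T^{lin}_{MPCC}=\{u\in T^{lin}\mid \min\{a_k^Tu,b_k^Tu\}=0\ \ \forall k\in\beta\}.
$$

The next proof uses two standard facts of linear programming [14, Chapters 7 and 8].

- (a) A linear function attains its maximum on a nonempty polyhedron if it is nonpositive on the recession cone of that polyhedron.
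- (b) At every solution of a linear program there are KKT multipliers, which satisfy complementary slackness.

**Proposition 3.1.** $(T^{lin}_{MPCC})^*\subset\mathcal N$.

*Proof.* Let $v\in(T^{lin}_{MPCC})^*$, and consider

$$
Q=\{u\in T^{lin}\mid\min\{a_k^Tu,b_k^Tu\}\le1\ \ \forall k\in\beta\}.
$$

This set is the union of the finitely many polyhedra

$$
Q_c=\{u\in T^{lin}\mid c_k^Tu\le1\ \ \forall k\in\beta\},\qquad c_k\in\{a_k,b_k\}.
$$

Each $Q_c$ contains $0$, and its recession cone $\{u\in T^{lin}\mid c_k^Tu\le0\ \forall k\in\beta\}$ lies in $T^{lin}_{MPCC}$. By (a), $v^Tu$ attains its maximum on each $Q_c$, and hence on $Q$, say at $\bar u$.

For each $k\in\beta$, the statement is symmetric in $G_k$ and $H_k$, so we may assume that $a_k^T\bar u\le b_k^T\bar u$. Then $\bar u$ belongs to $Q_a$ and maximizes $v^Tu$ there. By (b), we obtain (5) with

$$
\lambda_k^G=r_k-\tau_k,\qquad\lambda_k^H=s_k\qquad(k\in\beta),
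$$

where $r_k,s_k,\tau_k\ge0$ are the multipliers of $a_k^Tu\ge0$, $b_k^Tu\ge0$, and $a_k^Tu\le1$, respectively. If $\tau_k=0$, then $\lambda_k^G,\lambda_k^H\ge0$. If $\tau_k>0$, then $b_k^T\bar u\ge a_k^T\bar u=1$, so $\lambda_k^H=s_k=0$. Thus (6) holds. $\square$

With $t_+=\max\{t,0\}$, the two penalty terms of [11] are

$$
U=S+\sum_{k\in K}\big[(-G_k)_++(-H_k)_++|G_kH_k|\big],\qquad V=S+\sum_{k\in K}|\min\{G_k,H_k\}| .
$$

**Theorem 3.2.** *Let $\Phi\in\{U,V\}$ and $0\le p\le1$. Suppose that $f+\mu\Phi^p$ has a local minimum at $\bar x$ for some $\mu>0$.*

(i) *If $\Phi=U$ and $\operatorname{Ker}DU^p(\bar x)^*\subset\operatorname{Ker}DU^1(\bar x)^*$, then $\bar x$ is strongly stationary.*

(ii) *If $\operatorname{Ker}D\Phi^p(\bar x)^*\subset\mathcal N$, then $\bar x$ is Mordukhovich stationary.*

(iii) *The hypothesis of* (ii) *holds whenever $\operatorname{Ker}D\Phi^p(\bar x)^*\subset(T^{lin}_{MPCC})^*$. In particular, it holds for $\Phi=V$ and $p=1$.*

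*Proof.* (i) Regard (MPCC) as an instance of $(P)$, whose penalty term is then $U$. Theorem 2.1 supplies KKT multipliers. Let $r_k\ge0$, $s_k\ge0$, and $\tau_k\in\mathbb R$ be those of $-G_k\le0$, $-H_k\le0$, and $G_kH_k=0$, with $r_k=0$ on $\gamma$ and $s_k=0$ on $\alpha$. Set

$$
\lambda_k^G=r_k-\tau_kH_k(\bar x),\qquad \lambda_k^H=s_k-\tau_kG_k(\bar x).
$$

Then $\lambda_k^G=0$ on $\gamma$, $\lambda_k^H=0$ on $\alpha$, and both are nonnegative on $\beta$. The KKT equation becomes (5) with $v=-\nabla f$.

(ii) Apply Remark 2.1 with $\phi=\Phi^p$.

(iii) The first assertion follows from Proposition 3.1. For the second, let $u\in T^{lin}_{MPCC}$, so that $S(\bar x+tu)=o(t)$ as $t\to0+$. For small $t>0$, the value of $\min\{G_k,H_k\}$ at $\bar x+tu$ is

$$
\begin{cases}
G_k(\bar x+tu), & k\in\alpha,\\
H_k(\bar x+tu), & k\in\gamma,\\
t\min\{a_k^Tu,b_k^Tu\}+o(t), & k\in\beta.
\end{cases}
$$

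Each of these is $o(t)$. Hence $T^{lin}_{MPCC}\subset\operatorname{Ker}DV^1(\bar x)$, and taking polars finishes the proof. $\square$

*Remark 3.1.* Parts (i) and (ii) are Theorems 3.4 and 3.7 of [11]. There $\mathcal N$ appears in the form

$$
\{v\mid(v,0,0)\in N_{\Omega_1}(0)+N_{\Omega_2}(0)\},
$$

where $N$ denotes the limiting normal cone. The set $\Omega_1$ consists of the triples $(u,\xi,\eta)$ such that, for each $k\in\beta$, the pair $(\xi_k,\eta_k)$ lies in $D=\{(r,s)\in\mathbb R^2_+\mid rs=0\}$. The set $\Omega_2$ is defined by the constraints of $T^{lin}$ indexed by $I_0,J,\alpha,\gamma$, together with $\xi_k=a_k^Tu$ and $\eta_k=b_k^Tu$ for $k\in\beta$.

To see that the two descriptions agree, note that by Remark 2.2 the cone $N_{\Omega_2}(0)=\Omega_2^*$ consists of the triples $(v,\lambda_\beta^G,\lambda_\beta^H)$ satisfying (5). Also, $N_{\Omega_1}(0)=\{0\}\times N_D(0)^{\beta}$, where $N_D(0)$ is the union of the nonpositive quadrant and the two coordinate axes. The last two blocks can therefore cancel exactly when (6) holds.
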